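# Attainable Gains from Recombining Samples in Stratified Reliability Assessment with Monotone Pass/Fail Limit States

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized stratified sampling estimates small failure probabilities from pass/fail outcomes by pairing each stratified hazard sample with a fresh sample of the remaining uncertainties. This work determines how far its optimal sample allocation can be improved by any scheme that uses such outcomes. One limit state with a fixed number $k$ of independent input blocks is considered, and Phase-I sampling is taken to be exact and free. Failure is assumed to be monotone in an unknown ordering of each block, and its conditional probability to rise with the hazard level to at least one half. Let $V$ bound the relative second moments of the first-order effects of the blocks at every level. For fixed accuracy, and a number of strata equal to a sufficiently large multiple of $\ln V$, the worst-case cost of the optimal allocation is of order $V^k$. That of the best possible scheme is shown to be $V^{\alpha_k}$ up to logarithmic factors, where $\alpha_k=k/2$ for even $k$ and $\alpha_k=(k-1)/2+2/(k+1)$ for odd $k$. The dependence on a lower limit for the failure probability is also obtained. For two blocks, a simple unbiased estimator is given in which one failed sample defines the stratification variable.

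## 1. Introduction

The cost of assessing structural reliability against natural hazards is usually dominated by the evaluation of the limit state. The generalized stratified sampling scheme of Arunachalam and Spence (2023) reduces this cost by splitting the inputs into independent parts $\sigma$ and $\tau$. Phase I populates the strata of an inexpensive function of $\sigma$. Phase II pairs optimally allocated samples of $\sigma$ with fresh Monte Carlo (MC) samples of $\tau$. Only the failure indicator is needed, so events such as collapse can be treated.

The allocation is optimal among estimators of this form. However, independence allows any sample of $\sigma$ to be paired with any sample of $\tau$, and earlier outcomes reveal which samples are severe. The same is true when $\tau$ divides further into the aerodynamic, structural, and capacity inputs of a model cascade. The question addressed here is how much this freedom is worth.

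Reuse of independent inputs underlies separable MC (Smarslok et al. 2010), in which demand and capacity are computed separately, and product-form estimators (Kuntz et al. 2022), which average over all combinations of the block samples. With only an indicator available, each combination costs an evaluation. Bousquet (2012) exploits monotonicity to save evaluations, but requires the ordering of the inputs to be known. An unknown ordering can be learned through cross comparisons, as in nuts-and-bolts and bichromatic sorting (Goswami and Jacob 2023), where the goal is an exact ordering of two sets.

Random walks confined to monotone sets were studied by Ding and Mossel (2014); see also Chen and Peres (2026). For a monotone subset of probability $f$ in the $d$-dimensional hypercube, Fei and Ferreira Pinto (2025) bound the relaxation time by $O(d/f)$. The factor $1/f$ is the cost of finding a failure by direct MC, so a bound of this form cannot establish a gain for rare events.

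In this paper, the minimum worst-case cost is determined, at fixed accuracy and up to logarithmic factors, for limit states that are monotone in unknown orderings and whose fragility rises across logarithmically many strata. The governing quantity is expressed through the first-order Sobol' indices of the failure indicator. The upper bound rests on a new mixing inequality that, for a fixed number of blocks, can fall polynomially below $1/f$. The lower bound holds for all adaptive schemes, biased or not.

## 2. Background

Let $\theta=(\theta_1,\dots,\theta_k)$, $k\ge2$, consist of independent blocks of arbitrary dimension, with $\theta_1=\sigma$. The stratification variable $\chi=\mathcal H(\sigma)$ defines nested events $F_i=\{\chi>\chi_i\}$ with $P(F_i)=p^i$, $0\le i\le m-1$. The strata are $\mathbb S_i=F_{i-1}\setminus F_i$ for $i<m$, and $\mathbb S_m=F_{m-1}$. Phase I is taken to be ideal: the input model is known, and independent conditional samples are free.

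Let $\Gamma$ be the failure region and $P_f=P(\Gamma)$. A *scheme* evaluates $\mathbf 1_\Gamma$ at adaptively chosen points and returns $\tilde P_f$. Its cost is the expected number of evaluations. Its error is
$$\kappa=\big[\mathbb E(\tilde P_f-P_f)^2\big]^{1/2}/P_f,$$
which is the coefficient of variation if the scheme is unbiased.

Write $\varphi_i=P(\Gamma\mid\mathbb S_i)$. With ideal Phase I, known unit variances, and no integer constraints, the allocation problem of Arunachalam and Spence (2023) for the target $\kappa\le\omega$ has the Neyman value (Cochran 1977)
$$n_{\rm opt}=\frac{1}{\omega^2P_f^2}\Big(\sum_{i=1}^mP(\mathbb S_i)\sqrt{\varphi_i(1-\varphi_i)}\Big)^2. \tag{1}$$

Let $\mu_i$ be the law of $\theta$ given $F_i$, which is still a product law. Define $f_i=\mu_i(\Gamma)$, $\pi_i=\mu_i(\cdot\mid\Gamma)$, and
$$V_{ij}=\frac{\mathbb E_{\mu_i}\big[\mu_i(\Gamma\mid\theta_j)^2\big]}{f_i^2}=1+S_{ij}\frac{1-f_i}{f_i}, \tag{2}$$
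where $S_{ij}$ is the first-order Sobol' index of block $j$ for $\mathbf 1_\Gamma$ under $\mu_i$. The class $\mathcal C(V,P_*)$ consists of the problems satisfying:

- **(A1) Ordered blocks.** The indicator $\mathbf 1_\Gamma$ is a measurable nondecreasing function of real-valued severities $\xi_1(\theta_1),\dots,\xi_k(\theta_k)$. Neither this function nor the severities are known to the scheme.
- **(A2) Rising fragility.** $P_*\le f_0\le f_1\le\dots\le f_{m-1}$ and $f_{m-1}\ge1/2$.
- **(A3) Bounded first-order effects.** $V_{ij}\le V$ for all $i$ and $j$.

Every demand–capacity model $\Gamma=\{D(\sigma)>R(\tau)\}$ satisfies (A1). No smoothness or convexity is assumed.

## 3. Proposed Recombination Schemes and Their Limits

### 3.1 Minimum Number of Limit State Evaluations

Let $n^*$ be the infimum of all $n$ such that every input model admits a scheme with $\kappa\le\omega$ and cost at most $n$ throughout $\mathcal C(V,P_*)$. Set
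$$s=\lfloor k/2\rfloor,\qquad t=\lceil k/2\rceil,\qquad \alpha_k=s+1-s/t,$$
$$\Phi(V,P)=\min\big\{P^{-1},\ V^{s-s/t}P^{-1/t},\ V^{\alpha_k}\big\}. \tag{3}$$

**Theorem 1.** *For each $k\ge2$ and $p\in(0,1)$ there is a constant $C$ with the following property. If $V\ge C$, $0<P_*\le1/C$, $m\ge C\ln V$, and $0<\omega\le0.3$, then*
$$C^{-1}\,\Phi(V,P_*)\le n^*\le(m/\omega)^C\,\Phi(V,P_*), \tag{4}$$
*whereas*
$$\frac{\min\{P_*^{-1},V^k\}}{C\,\omega^2}\le\sup_{\mathcal C(V,P_*)}n_{\rm opt}\le\frac{C\min\{P_*^{-1},V^k\}}{\omega^2}. \tag{5}$$

For fixed $\omega$ and $m$ of order $\ln V$, the two sides of Eq. (4) differ by a power of $\ln V$. If $P_*\ge V^{-s}$, no scheme improves on the worst-case order of the optimal allocation. If $P_*=V^{-\lambda}$ with $\lambda>s$, the improvement is polynomial. For $P_*\le V^{-k}$, the exponents of $V$ are as follows.

| Number of blocks | 2 | 3 | 4 | 5 | 6 | 7 |
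|---|---|---|---|---|---|---|
| Optimal allocation | 2 | 3 | 4 | 5 | 6 | 7 |
| Best possible scheme | 1 | 3/2 | 2 | 7/3 | 3 | 13/4 |

The lower bounds are proved in Section 4.1 and the upper bounds in the Appendix.

### 3.2 Basic Idea: Stratification by a Failed Sample

Consider $k=2$ within one stratum. Let $f>0$ be its failure probability, and put
$$g_1(\sigma)=P(\Gamma\mid\sigma),\qquad g_2(\tau)=P(\Gamma\mid\tau),\qquad U=(\mathbb Eg_1^2+\mathbb Eg_2^2)/f^2.$$
Suppose that one failure $(\sigma_0,\tau_0)$, called the *anchor*, is available.

Draw $n$ independent samples of each block, and view their pairings as an $n\times n$ table. Flag row $r$ if $(\sigma_r,\tau_0)$ fails, and column $l$ if $(\sigma_0,\tau_l)$ fails. The flagged rows and columns form a *cross*. Now treat the cross and its complement as two strata of the table. Evaluate $n$ cells drawn uniformly with replacement from each nonempty stratum, and weight the two sample means by the stratum sizes. This is double sampling with a first phase of $n^2$ pairs, at a cost of at most $4n$ evaluations.

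Let $\zeta$ be the probability that two independent failure samples both become safe when their $\tau$ components are exchanged.

**Theorem 2.** *Let the anchor follow the input law conditional on failure.*

*(a) For arbitrary $\Gamma$, the cross estimator is unbiased given the anchor, and*
$$\kappa^2\le\frac{2U+\zeta/f}{n}+\frac{3}{fn^2}. \tag{6}$$
*Under (A1), $\zeta=0$, and $\kappa\le\omega$ whenever $\omega\le1/2$ and $n\ge3U/\omega^2$.*

*(b) Suppose a scheme sees only the outcomes of at most $n$ evaluations, made on adaptively chosen pairings of independent block samples and anchor components. If it is unbiased for every anchor and every pair of block laws, then $\kappa^2\ge(U-2)/n$.*

Thus, on every problem satisfying (A1) with $U\ge4$, and for $\omega\le1/2$, the cross estimator is within a factor of 25 of the cheapest scheme described in (b).

The cost of the anchor is excluded from this comparison. Waiting for a first MC failure supplies one at an expected cost of $1/f$. For instance, suppose failure requires each block to lie in an unknown set of probability $10^{-3}$. Then $U=2000$, and $\omega=0.1$ is reached with $2.4\times10^6$ evaluations plus an expected $10^6$ for the anchor. Fresh pairs require about $10^8$.

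### 3.3 Extension through Markov Chains

For general $k$, the following chain is run inside $\Gamma\cap F_i$. One block is chosen uniformly and redrawn from its marginal under $\mu_i$, and the move is accepted if the system still fails. Each step costs one evaluation. The kernel $K_i$ is reversible with respect to $\pi_i$.

For the analysis only, let $u_j$ be the *rank* of block $j$ under $\mu_i$: the probability that an independent copy is more severe, with ties broken by an auxiliary uniform variable attached to the block. Define
$$\Psi(W,f)=\max_{1\le q\le k}\ \min\{W,f^{-1/q}\}\,\min\{W^q,W^{k-q},f^{-1},fW^k\}^{1-1/q}. \tag{7}$$

**Proposition 1.** *Assume (A1), and omit the level index. Let $0<\delta\le1/4$ and $W\ge2$ satisfy*
$$\pi\big(\min_ju_j<2/W\big)\le\delta. \tag{8}$$
*Put $M=\delta^{-1}(1+k\delta^{-1}\ln W)^k$ and $\Lambda=k2^{k+3}M^3\Psi(W,f)$. Then every measurable $h$ with values in $[0,1]$ satisfies*
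$$\mathbb V_\pi(h)\le\Lambda\,\langle h,(I-K)h\rangle_\pi+3\delta. \tag{9}$$
*Consequently, $\mathbb V_\pi(K^nh)\le4\delta$ for all $n\ge\Lambda\ln(1/\delta)$.*

Eq. (9) is a weak Poincaré inequality in the sense of Röckner and Wang (2001). Its proof covers the failure region by overlapping boxes, in the spirit of Madras and Randall (2002). The exponent comes from a sharp comparison between two boxes.

### 3.4 Overall Algorithm

The chains descend from the top stratum, where failures are common. With
$$r_i=\pi_i(F_{i+1})=p\,f_{i+1}/f_i\ge p,$$
the failure probability can be written as
$$P_f=p^{m-1}f_{m-1}\Big/\prod_{i=0}^{m-2}r_i. \tag{10}$$
Such telescoping products are standard in volume estimation (Dyer et al. 1991) and subset simulation (Au and Beck 2001). The steps are:

1. *Initialization.* Set $\delta=\omega^2p^2/(2000m^4)$ and $N=\lceil1/\delta\rceil$. Choose a run length $T$.
2. *Top stratum.* Estimate $f_{m-1}$ from $N$ MC samples. Then draw further samples until one fails.
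3. *Descent.* For $i=m-2,\dots,0$, apply $T$ steps of $K_i$ to the state passed down from level $i+1$, and pass the result to the next level. From that result, also continue the chain and record $N$ states spaced $2T$ steps apart. Estimate $r_i$ by the fraction of these states in $F_{i+1}$.
4. *Estimation.* Insert the estimates in Eq. (10), returning 1 if the result is undefined or exceeds 1. Report the median of $L$ independent repetitions, where $L$ is the smallest odd integer above $7\ln(4/(\omega p^m))$.

**Proposition 2.** *Assume (A1), (A2), $m\ge2$, and $0<\omega\le1$. Let $W_i\ge2$ satisfy Eq. (8) at level $i$, and let $\Lambda_i$ be the resulting constant. If $T\ge\max_i\Lambda_i\ln(1/\delta)$, then $\kappa\le\omega$ at a cost of at most $(m/\omega)^CT$, where $C$ depends only on $p$.*

### 3.5 Additional Remarks

The event $F_0$ may be replaced by any exceedance event outside which failures are negligible. Assumption (A3) is then needed only from that level upward.

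The power $C$ in Eq. (4) is large. The descent establishes the attainable exponent, but its constants are not proposed for practical use. It must also be repeated for each limit state, whereas the original scheme shares evaluations among limit states.

Assumption (A1) is an idealization for nonlinear dynamic response. For two blocks, Eq. (6) quantifies departures from it. Section 4.1 shows that it cannot be dropped from Theorem 1.

## 4. Case Study

### 4.1 Example 1: A Concealed Failure Mode

#### Overview

This example proves the lower bounds of Theorem 1. One failure mode can be traced down through the strata, while a second, more probable mode is placed at random. The danger of missed modes in black-box simulation is well known (Arief et al. 2021). For even $k$, the two modes below are a block version of the two-subcube example of Ding and Mossel (2014). The construction must also satisfy (A3) at every level, and for odd $k$ it requires boxes of unequal shapes.

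#### Model description

Let $\theta_j=(x_j,y_j)$, with $x_j$ uniform on $[0,1)$ and $y_j$ independently uniform on a circle of unit length. Take $\chi=-x_1$, so that $F_i=\{x_1<p^i\}$.

Put $Z=V/(k+1)^2$, and fix $1\le d\le k$ and $1/Z\le a\le1/2$. For $1\le l\le d$, define
$$c_l=a^{2(d-l)+1},\qquad E_l=\{x_1<c_l,\ x_2<a,\dots,x_l<a\},\qquad\Gamma_0=\bigcup_{l=1}^dE_l.$$
Since $P(E_l)=a^{2d-l}$, it follows that $a^d\le P(\Gamma_0)\le2a^d$.

Given arcs $I_1,\dots,I_k$, with $|I_j|\ge1/Z$ for $j>d$, let $B=\prod_jB_j$, where
$$B_j=\{x_j<a\text{ or }y_j\in I_j\}\quad(j\le d),\qquad B_j=\{y_j\in I_j\}\quad(j>d).$$

**Lemma 1.** *If $p^{m-1}\le c_1$, both $\Gamma_0$ and $\Gamma_0\cup B$ belong to $\mathcal C(V,a^d)$.*

The hypothesis holds when $m\ge C\ln V$, because $c_1\ge V^{-2k}$.

*Proof.* In each block, the sides of $E_1,\dots,E_d,B$ are totally ordered by inclusion. Taking $\xi_j$ to be the number of sides containing $\theta_j$ gives (A1). Decreasing $x_1$ preserves failure, and $F_{m-1}\subset E_1$, which gives (A2).

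For (A3), write $z=p^i$ and $f=f_i$. If $z\le c_1$, failure is certain and $V_{ij}=1$. Assume therefore that $z>c_1$.

If a box has $\mu_i$-probability $v$ and its $j$th side has probability $e$, its conditional probability given $\theta_j$ has $L^2$ norm $v/\sqrt e$. There are at most $k+1$ boxes. By the triangle inequality, it suffices to show $v^2/e\le Zf^2$ for each.

Since $v\le f$, this is immediate when $e\ge1/Z$. The only possible exceptions are the first sides of those $E_l$ with $c_l<z$. For these,
$$v^2/e=c_la^{2l-2}/z=a^{2d-1}/z,$$
so it is enough to prove $f^2\ge a^{2d}/z$. If $z\ge c_d=a$, then $f\ge a^d/z$, which suffices. Otherwise $c_r\le z\le c_{r+1}$ for some $r$, and
$$f^2\ge\mu_i(E_r)\,\mu_i(E_{r+1})=\frac{c_r}{z}\,a^{r-1}a^r=\frac{a^{2d}}{z}.\qquad\blacksquare$$

#### Results

*Lower bound in Eq. (4).* Take
$$d=t,\qquad a=\max\{1/Z,P_*^{1/t}\},\qquad Q=\min\{Z^s,a^{-t}\}.$$
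Give the arcs length $aQ^{1/t}$ for $j\le t$ and $8Q^{-1/s}$ for $j>t$. For $C$ large, $a\le1/2$ and all these lengths lie in $[1/Z,1]$. By Lemma 1, both failure regions are in $\mathcal C(V,P_*)$. Moreover,
$$P(B)\ge8^sa^t\ge4P(\Gamma_0).$$

Rotate the arcs independently and uniformly. A point outside $\Gamma_0$ lies outside $E_t$, so $x_j\ge a$ for some $j\le t$. It belongs to $B$ only if $y_j\in I_j$ for this $j$ and $y_l\in I_l$ for every $l>t$. The probability of this event is at most
$$8^saQ^{1/t-1}=8^s/\Phi(Z,P_*).$$
The equality follows from $Q^{1-1/t}/a=\min\{Z^{s-s/t}/a,\ a^{-t}\}$ and $\alpha_k\le t$.

Consider a scheme with error at most $\omega$ on the class and cost $n$ on $\Gamma_0$. Run it on both regions with the same internal randomness. The run on $\Gamma_0$ is independent of the arcs, and the runs coincide unless it evaluates a point of $B\setminus\Gamma_0$. They therefore differ with probability at most $8^sn/\Phi(Z,P_*)$.

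By Markov's inequality applied to the squared error, the event $\{\tilde P_f\le2P(\Gamma_0)\}$ has probability at least $1-\omega^2$ under $\Gamma_0$ and at most $4\omega^2$ under $\Gamma_0\cup B$. Hence
$$n\ge(1-5\omega^2)\,8^{-s}\,\Phi(Z,P_*)\ge\Phi(V,P_*)/C.$$

*Lower bound in Eq. (5).* Take $d=k$, $a=\max\{1/Z,P_*^{1/k}\}$, $|I_1|=a$, and all other arcs empty. For $\Gamma_0\cup B$, one has $P_f\le3a^k$, and the failure probability given any $x_1\ge a$ equals $a^k$. By concavity of $\sqrt{\varphi(1-\varphi)}$, the sum in Eq. (1) is at least
$$(1-a)\sqrt{a^k(1-a^k)}\ge a^{k/2}/4.$$
Thus $n_{\rm opt}\ge\min\{Z^k,P_*^{-1}\}/(144\omega^2)$. This bound holds for every choice of strata based on $\chi$.

*Necessity of (A1).* Let $P_*\le1/6$, $p^{m-1}\le P_*^3$, and $\psi(x)=\min\{1,P_*x^{-1/3}\}$. Take
$$\Gamma_0=\{(y_1+y_2\bmod1)<\psi(x_1)\},\qquad B=\{y_1+y_2\in I\},$$
where $I$ is a random arc of length $6P_*$. Then $P_*\le P(\Gamma_0)\le1.5P_*$, and both $\Gamma_0$ and $\Gamma_0\cup B$ satisfy (A2).

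Only block 1 has a nonconstant first-order effect. On $\{x_1<z\}$, the mean of $\psi$ is at least $\psi(z)$ and its mean square is at most $3\psi(z)^2$. Hence (A3) holds with $V=(\sqrt3+1)^2<8$. Nevertheless, for $\omega\le0.3$, the preceding argument gives a cost of at least $1/(12P_*)$.

### 4.2 Example 2: A Linear Gaussian Margin

#### Overview

On regular problems, the gain can exceed the worst-case gain. Fix $\gamma\in(0,1)$ and let
$$\Gamma=\Big\{\sqrt\gamma\,X+\sqrt{(1-\gamma)/k}\,(Y_1+\dots+Y_k)>\beta\Big\}.$$
Here $\chi=X$, each $Y_j$ is an unknown function of block $j$, and all $k+1$ variables are independent standard normal. As $\beta\to\infty$, $P_f=e^{-\beta^2/2+o(\beta^2)}$.

Given failure, $X-\sqrt\gamma\beta$ is bounded in probability. Both schemes are therefore restricted to $F_0=\{X>\sqrt\gamma\beta-\sqrt\beta\}$, at a relative bias of $o(1)$. The strata end at the first threshold above $\beta/\sqrt\gamma$. Then $m=O(\beta^2)$, and (A1) and (A2) hold. The accuracy $\omega$ is fixed.

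#### Results

Applying concavity in Eq. (1), and keeping only $X\in[\sqrt\gamma\beta,\sqrt\gamma\beta+1]$, gives
$$n_{\rm opt}\ge P_f^{-(1-\gamma)+o(1)}.$$

For the descent, let $b_i$ be $(1-\sqrt\gamma\chi_i/\beta)/\sqrt{1-\gamma}$ clipped to $[0,\sqrt{1-\gamma}]$. In Gaussian coordinates, the point $z^*$ of the closure of $\Gamma\cap F_i$ nearest the origin has $Y_j=\beta b_i/\sqrt k$. Also, $f_i=e^{-\beta^2b_i^2/2+o(\beta^2)}$.

This closure is convex, so $|z|^2\ge|z^*|^2+|z-z^*|^2$ on it. It also contains $z^*+[0,1]^{k+1}$. For large $\beta$, it follows uniformly in $i$ that
$$\pi_i\big(|z-z^*|>\beta^{3/4}\big)\le e^{-\beta^{3/2}/3}\le\delta.$$
Outside this event, every rank is at least $e^{-\beta^2b_i^2/(2k)-o(\beta^2)}$. Eq. (8) therefore holds with $W_i=f_i^{-1/k}e^{o(\beta^2)}$, and Eq. (7) gives $\Psi(W_i,f_i)\le W_ie^{o(\beta^2)}$. By Proposition 2, with $T$ chosen accordingly, the cost is at most
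$$P_f^{-(1-\gamma)/k+o(1)}.$$
The exponent of the optimal allocation is thus divided by at least $k$.

## 5. Conclusion

For one pass/fail limit state satisfying (A1)–(A3), with ideal Phase-I sampling and logarithmically many strata, the worst-case cost of the best scheme has been determined at fixed accuracy up to logarithmic factors. Recombining samples reduces the exponent of $V$ from $k$ to $\alpha_k$, and a concealed failure mode rules out any further reduction. A polynomial worst-case gain appears exactly when the admitted failure probabilities are polynomially smaller than $V^{-\lfloor k/2\rfloor}$. The sharp dependence on accuracy in Eq. (4), and the cost of treating several limit states together, are not resolved here.

## Appendix. Statistical Properties of the Recombination Estimators

### A.1 Properties of the Ranks

Under $\mu_i$, the ranks are independent and uniform, and $\xi_j$ is almost surely a nonincreasing function of $u_j$. By (A1), $\Gamma=\{u\in\Delta\}$ almost surely, where $\Delta\subset(0,1)^k$ is closed under decreasing coordinates. The Cauchy–Schwarz inequality gives
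$$\pi_i(u_j<\eta)=f_i^{-1}\,\mathbb E_{\mu_i}\big[\mu_i(\Gamma\mid\theta_j)\mathbf 1_{u_j<\eta}\big]\le\sqrt{V_{ij}\eta}. \tag{11}$$

If $\eta_j<1/(k^2V_{ij})$ for all $j$, these bounds sum to less than one. Some point of $\Delta$ then has $u_j\ge\eta_j$ for all $j$, and the box below it lies in $\Delta$. Therefore
$$f_i\ge\prod_j(k^2V_{ij})^{-1}. \tag{12}$$
Since $n_{\rm opt}\le1/(\omega^2P_f)$ by Cauchy–Schwarz, Eq. (12) and (A2) prove the upper bound in Eq. (5).

### A.2 Properties of the Cross Estimator

*Proof of Theorem 2(a).* Let $\hat f$ be the fraction of cells that fail, $\hat f_{\rm out}$ the fraction that fail and lie outside the cross, and $w$ the fraction in the cross. Given the table and anchor, the estimator has mean $\hat f$ and variance at most $(w\hat f+\hat f_{\rm out})/n$. This proves unbiasedness.

The orthogonal decomposition of Hoeffding (1948) gives
$$\mathbb V(\hat f)\le(U-2)f^2/n+f/n^2.$$

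Next, $w\le w_1+w_2$, where $w_1$ and $w_2$ are the flagged fractions of rows and columns. A row flag is independent of the cells in other rows, so
$$\mathbb E[w_1\hat f\mid\sigma_0,\tau_0]\le g_2(\tau_0)f+f/n.$$
Since $\mathbb Eg_2(\tau_0)=\mathbb Eg_2^2/f$, adding the corresponding column bound gives $\mathbb E[w\hat f]\le Uf^2+2f/n$. By the definition of $\zeta$, $\mathbb E\hat f_{\rm out}=\zeta f$. The law of total variance now yields Eq. (6).

Under (A1), of two failing pairs, the one with the more severe $\sigma$ still fails when it receives the other $\tau$. Hence $\zeta=0$. The argument for Eq. (12), applied within the stratum, gives
$$1/f\le16\,\mathbb Eg_1^2\,\mathbb Eg_2^2/f^4\le4U^2.$$
For $n\ge3U/\omega^2$ and $\omega\le1/2$, it follows that $\kappa^2\le2\omega^2/3+4\omega^4/3\le\omega^2$. $\blacksquare$

*Proof of Theorem 2(b).* Index the samples in order of first use. The output $\tilde f$ is a function of the anchor, the internal randomness, and $n$ independent samples of each block.

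Multiply the law of block $j$ by $1+\varepsilon(g_j-f)$, with $|\varepsilon|<1$, keeping the law of the anchor fixed. The derivative of the failure probability at $\varepsilon=0$ is $(U-2)f^2$. The mean of $\tilde f$ is a polynomial in $\varepsilon$, with derivative $\operatorname{Cov}(\tilde f,S)$ at zero, where
$$S=\sum_{r=1}^n\big(g_1(\sigma_r)+g_2(\tau_r)-2f\big),\qquad\mathbb V(S)=n(U-2)f^2.$$
Unbiasedness equates the two derivatives. As in the Cramér–Rao inequality, Cauchy–Schwarz gives $\mathbb V(\tilde f)\ge(U-2)f^2/n$. $\blacksquare$

### A.3 Properties of the Markov Chain

*Proof of Proposition 1.* A *box* is an event $A=\{u_j\le a_j\text{ for all }j\}$, with probability $|A|=\prod_ja_j$. The conditional mean of $h$ on $A$ is denoted by $\bar h_A$.

**Covering by boxes.** Consider the boxes contained in $\Delta$ whose sides are powers of $e^{-\delta/k}$ in $[1/W,1]$. There are at most $\delta M$ of them.

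If $u\in\Delta$ has all coordinates at least $2/W$, rounding them down produces such a box, and this box contains $e^{-\delta/k}u$. By Eq. (8), the union of the boxes has probability at least
$$e^{-\delta}(1-\delta)f\ge(1-2\delta)f.$$
Discard those of probability below $f/M$. At most $M$ boxes remain, and they cover all but $3\delta f$ of $\Gamma$. Each satisfies
$$a_j\ge1/W,\qquad f/M\le|A|\le f. \tag{13}$$

**Variation within a box.** Let $\theta^{(j)}$ be $\theta$ with block $j$ redrawn. For any event $A$, put
$$\mathcal D_A=\frac12\sum_j\mathbb E_\mu\Big[\big(h(\theta)-h(\theta^{(j)})\big)^2\,\mathbf 1_A(\theta)\mathbf 1_A(\theta^{(j)})\Big].$$
For $A\subset\Gamma$, one has $\mathcal D_A\le\mathcal D$, where
$$\mathcal D:=\mathcal D_\Gamma=kf\,\langle h,(I-K)h\rangle_\pi.$$

On a box, the conditional law is a product. Let $h=\sum_Jh_J$ be the Hoeffding decomposition under that law, and write $a(J)=\sum_{j\in J}a_j$. A redrawn block $j$ stays in the box with probability $a_j$, so
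$$\mathcal D_A=|A|\sum_{J\ne\emptyset}a(J)\|h_J\|^2. \tag{14}$$
By Eq. (13), $1/\min_ja_j\le\min\{W,M/f\}\le M\Psi$. Therefore
$$|A|\,\mathbb V_A(h)\le M\Psi\,\mathcal D. \tag{15}$$

**Variation between boxes.** Let $B$ be another retained box, with sides $b_j$. Put $J_0=\{j:a_j>b_j\}$ and $R_J=\prod_{j\in J}a_j/b_j$.

The conditional law on $A\cap B$ has density $\prod_{j\in J_0}\rho_j$ relative to that on $A$, where $\rho_j=(a_j/b_j)\mathbf 1_{u_j\le b_j}$. The $J$th Hoeffding component of this density is $\prod_{j\in J}(\rho_j-1)$, whose squared norm is at most $R_J$. Cauchy–Schwarz and Eq. (14) give
$$(\bar h_{A\cap B}-\bar h_A)^2\le\frac{\mathcal D}{|A|}\sum_{\emptyset\ne J\subset J_0}\frac{R_J}{a(J)}. \tag{16}$$

Fix $J$ in this sum and let $q=|J|$. By Eq. (13), $\prod_{j\in J}b_j\ge\max\{W^{-q},f/M\}$. Since $a(J)$ is at least the geometric mean of its terms,
$$\frac{R_J}{a(J)}\le R_J^{1-1/q}\Big(\prod_{j\in J}b_j\Big)^{-1/q}\le R_J^{1-1/q}M^{1/q}\min\{W,f^{-1/q}\}.$$
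The same bound on $\prod_{j\in J}b_j$ shows that $R_J\le\min\{W^q,M/f\}$. In addition,
$$R_J\le R_{J_0}=\frac{|A|}{|A\cap B|}=\frac{|A|}{|B|}\prod_{j\notin J_0}\frac{b_j}{a_j}\le\min\{fW^k,\ MW^{k-q}\}.$$
Combining these four bounds on $R_J$ gives $R_J/a(J)\le M\Psi$.

The right side of Eq. (16) is thus at most $2^kM^2\Psi\mathcal D/f$. Exchanging the roles of $A$ and $B$ yields
$$(\bar h_A-\bar h_B)^2\le2^{k+2}M^2\Psi\,\mathcal D/f. \tag{17}$$

**Summation.** Fix one retained box $B$. Since $|h-\bar h_B|\le1$ on the uncovered part of $\Gamma$, Eqs. (15) and (17) give
$$f\,\mathbb V_\pi(h)\le\sum_A|A|\big[\mathbb V_A(h)+(\bar h_A-\bar h_B)^2\big]+3\delta f\le2^{k+3}M^3\Psi\,\mathcal D+3\delta f.$$
This is Eq. (9).

**Decay.** The update of block $j$ is the operator $I-\ell_j(I-\Pi_j)$. Here $\Pi_j$ is conditional expectation under $\pi$ given the other blocks, and the acceptance probability $\ell_j\in[0,1]$ depends only on those blocks. Hence $0\preceq K\preceq I$.

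With $v_n=\mathbb V_\pi(K^nh)$, Eq. (9) implies
$$v_n-v_{n+1}=\langle K^nh,(I-K^2)K^nh\rangle_\pi\ge\langle K^nh,(I-K)K^nh\rangle_\pi\ge\frac{v_n-3\delta}{\Lambda}.$$
Therefore $v_n\le3\delta+e^{-n/\Lambda}$. $\blacksquare$

### A.4 Properties of the Overall Estimator

*Proof of Proposition 2.* The density of $\pi_{i+1}$ relative to $\pi_i$ has $L^2$ norm $r_i^{-1/2}\le p^{-1/2}$. Proposition 1 and Cauchy–Schwarz therefore give
$$\|\pi_{i+1}K_i^T-\pi_i\|_{\rm TV}\le\sqrt{4\delta/p}.$$
These errors at most add during the descent. The state passed down from level $i$ is thus within $m\sqrt{4\delta/p}$ of $\pi_i$ in total variation.

From a stationary start, two records $l$ places apart have covariance $\mathbb V_{\pi_i}(K_i^{lT}\mathbf 1_{F_{i+1}})\le4\delta$. The estimate of $r_i$ then has variance at most $5\delta$. The estimate of $f_{m-1}$ has variance at most $\delta/4$.

By Chebyshev's inequality, the probability that any of the $m$ estimated factors has relative error above $\omega/(4m)$ is at most
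$$\frac{80m^3\delta}{\omega^2p^2}+m^2\sqrt{4\delta/p}+\frac{16m^2\delta}{\omega^2}<0.1.$$
Otherwise, the ratio of the estimate to $P_f$ lies between $(1-\omega/(4m))^m$ and its reciprocal, so the relative error is at most $\omega/3$.

By Hoeffding's inequality, the median exceeds this error with probability at most $e^{-0.32L}$. Since $P_f\ge p^{m-1}/2$, this probability is at most $\omega^2P_f^2/4$. The relative error never exceeds $1/P_f$, so
$$\kappa^2\le\omega^2/9+\omega^2/4\le\omega^2.$$
The cost is at most $L[N+2+m(2N+1)T]$, which has the stated form. $\blacksquare$

*Proof of the upper bound in Eq. (4).* By Eq. (11) and (A3), Eq. (8) holds at every level with $W=2k^2V/\delta^2$. It remains to show that $\Psi(W,f)\le\Phi(W,f)$.

Every term in Eq. (7) is at most $1/f$. If $1/f\le W^s$, then $\Phi(W,f)=1/f$, and the claim follows. Otherwise $\Phi(W,f)\ge W^s$, and there are three cases:

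- For $q\le s$, the term is at most $W\cdot W^{q-1}\le W^s$.
- For $q>t$, it is at most $W\cdot W^{k-q}\le W^s$.
- For $q=t$, it is at most both $1/f$ and $\min\{W,f^{-1/t}\}W^{s-s/t}$, and hence at most $\Phi(W,f)$.

Consequently, $\Psi(W,f_i)\le(W/V)^k\,\Phi(V,P_*)$ at every level. Since $\ln V\le m$, both $W/V$ and $M$ are bounded by powers of $m/\omega$ that depend only on $k$ and $p$. A run length $T\le(m/\omega)^C\Phi(V,P_*)$, chosen from the class parameters alone, therefore meets the hypothesis of Proposition 2. Enlarging $C$ completes the proof of Theorem 1. $\blacksquare$
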